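\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[letterpaper,margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Cen}{\mathsf{C}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Env}{Env}

\begin{document}

\title{Exact Tests of Cross-Sectional Independence That Lose No Local Power to Unknown Serial Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that unknown, unit-specific serial dependence costs no local power in testing cross-sectional independence. For every local mixture of Gaussian covariance alternatives, we construct a test that asymptotically attains the power envelope of scale-invariant tests based on the unobserved i.i.d.\ innovations. The test has exact finite-sample size whenever the regression errors are independent across units and stationary over time, with no moment or mixing condition. The number of units $n$ may be fixed or may grow arbitrarily fast with the number of periods $T$. Prewhitening needs to work only for two series at a time, and no rate is required. The key result is a dimension-free inequality: every smooth statistic of the innovation correlation matrix has a feasible counterpart free of incidental-parameter bias. When $n$ and $T$ grow proportionally, an explicit LM test also attains the sharp minimax power in Frobenius norm. Its detection boundary $2n/T$ does not depend on the dynamics.
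\end{abstract}

\section{Introduction}

The LM test of Breusch and Pagan (1980) and its high-dimensional versions (Schott, 2005; Baltagi, Feng, and Kao, 2012) were derived for serially independent data. For such data, the best attainable power depends on the shape of the alternative. The sum of squared correlations is optimal against dense alternatives (Cai and Ma, 2013; Hansen, Ploberger, and Tong, 2026), while a different spectral statistic is optimal against a weak factor (Onatski, Moreira, and Hallin, 2013).

Under serial dependence, work has concentrated on restoring the asymptotic size of particular statistics. Baltagi, Kao, and Peng (2016) and Hounyo, Kao, and Kim (2025) treat the CD statistic. Wang, Liu, Feng, and Ma (2023) treat the largest correlation under a common temporal covariance matrix. Loubaton, Rosuel, and Vallet (2025) treat spectral coherence statistics when $n$ is of smaller polynomial order than $T$. The closest paper is Hounyo, Kao, and Kim (2026), henceforth HKK. They obtain the null distribution of the LM statistic for Gaussian panels with a known, common, short-memory temporal covariance and $n\asymp T$, and they show that serial correlation raises its detection boundary. They leave open feasible inference, heterogeneous dynamics, non-Gaussian errors, regression residuals, and whether their boundary is minimax.

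We ask how much power must be lost when every unit has its own unknown dynamics. For two series, prewhitening removes the loss (Haugh, 1976; Hong, 1996). That argument does not extend directly to a panel. The standardized LM statistic is $n^{-1}\sum_{i<j}(Tr_{ij}^{2}-1)$, so a bias of size $\delta$ in each term becomes a bias of order $n\delta$. Each filter is estimated from only $T$ observations, however large $n$ is. Juodis and Reese (2022) describe a related incidental-parameter problem for the CD test.

Our main result is that no local power need be lost, whatever the shape of the alternative and whatever the size of $n$. We cut each series at an independent random offset and compare the true alignment of the pieces with random alignments. This gives exact size under stationarity alone (Theorem~\ref{thm:size}). For every statistic $f$ of the correlation matrix $R$ of the unobserved innovations, we then construct a feasible statistic $Q_f$ such that, under the null,
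\[
\E\{Q_f-f(R)\}^{2}\le\varepsilon_T\,\E\|\nabla f\|^{2},\qquad\varepsilon_T\to0 .
\]
Here the gradient is taken with respect to the innovations, and $\varepsilon_T$ depends on neither $n$ nor $f$ (Theorem~\ref{thm:rep}). Finally, every local likelihood ratio is close to a statistic with bounded expected squared gradient. Hence every local power envelope of the i.i.d.\ problem is attained by an exact test (Theorem~\ref{thm:env}).

We also settle the minimax question in the proportional regime of HKK. An explicit LM test has power $\Phi(T\|R_*-I_n\|_F^{2}/(2n)-z_\alpha)+o(1)$, uniformly over population correlation matrices $R_*$ of bounded operator norm. No test has larger worst-case power, even if the dynamics are known (Theorem~\ref{thm:lm}).

Several ingredients have precedents. Harris (2020) and Yuan and Shou (2024) give conservative time-shift tests for two stationary series; see also Liang, Dyson, Barber, and Holz (2025). Placing the observed configuration at a random position to gain exactness is the device of Besag and Clifford (1989). Polynomial approximation of likelihood ratios is the basis of the low-degree method (Kunisky, Wein, and Bandeira, 2019), and HKK use the Hoeffding decomposition to analyze the LM statistic. The new step is to use the random offsets to center every Hoeffding component of an arbitrary statistic exactly. Estimation errors then add in squares and cannot accumulate.

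Section~\ref{sec:model} defines the tests. Section~\ref{sec:main} gives their null properties, Section~\ref{sec:power} their power, and Section~\ref{sec:concl} the limits of the results. The longer proofs are in the Appendix.

\section{Model and Test Statistic}\label{sec:model}

\subsection{Model Specification}

We observe
\[
y_i=W_i\beta_i+x_i\in\R^{T},\qquad i=1,\dots,n .
\]
Each $W_i$ is an arbitrary nonrandom $T\times k$ matrix, $k\ge0$ is fixed, and the $\beta_i$ are unrestricted. Fixed effects, trends, and observed factors are included, and regressors independent of the errors are covered by conditioning. We call $x_i$ \emph{stationary} if any two equally long blocks of consecutive coordinates have the same law. Limits are taken as $T\to\infty$, and $n=n_T\ge2$ is arbitrary unless stated otherwise.

\subsection{Hypotheses and Test Statistic}

The null hypothesis is
\[
H_0:\ x_1,\dots,x_n\ \text{are independent, and each is stationary}.
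\]

\emph{Random windows.} Choose an integer $1\le S\le T$. Put $m=T-S+1$ and $\cA=\{0,\dots,S-1\}$. For $a\in\cA$, let $J_a$ be the $m\times T$ matrix with $J_ax=(x_{a+1},\dots,x_{a+m})'$. Thus $J_a'$ places a vector of length $m$ at offset $a$ and pads it with zeros. Let $M_i$ be the projection onto the orthogonal complement of the columns of all the matrices $J_aW_i$, $a\in\cA$. Draw $A=(A_1,\dots,A_n)$ uniformly from $\cA^{n}$, independently of the data, and set
\[
v_i=M_iJ_{A_i}y_i=M_iJ_{A_i}x_i .
\]
Let $\hat u_i\in\R^{m}$ be any measurable function of $v_i$ with $\|\hat u_i\|\le1$. In applications it is the normalized vector of prewhitened residuals. For an alignment $a\in\cA^{n}$, the scaled residual correlations are
\[
\hat z_{ij}(a)=\sqrt T\,(J_{a_i}'\hat u_i)'(J_{a_j}'\hat u_j).
\]
The alignment $a=A$ restores calendar time.

\emph{The test.} Let $Q(a)$ be any real function of $a$ and $v=(v_1,\dots,v_n)$. Let $A^{*}$ be an independent copy of $A$, and write $\E^{*}$ for the average over $A^{*}$. For $\eta>0$ and an independent $\xi\sim N(0,1)$, define
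\begin{equation}\label{eq:test}
\hat F(c)=\E^{*}\Phi\Big(\frac{c-Q(A^{*})}{\eta}\Big),\qquad
\psi=\mathbf 1\{\hat F(Q(A)+\eta\xi)>1-\alpha\}.
\end{equation}
The test rejects when $\psi=1$. The small perturbation $\eta\xi$ breaks ties.

\emph{Centering.} Let $\Av_i$ average a function of $a$ over $a_i\in\cA$. For a set $I$ of units, put
\[
\Av_I=\prod_{i\in I}\Av_i,\qquad \Cen_I=\prod_{i\in I}(1-\Av_i).
\]
Our version of the LM statistic is
\begin{equation}\label{eq:lm}
LM(a)=\frac1n\sum_{i<j}\big(\Cen_{\{i,j\}}\hat z_{ij}^{2}\big)(a).
\end{equation}
It uses only the residual cross-correlations at lags smaller than $S$ in absolute value. Section~\ref{sec:rep} gives the construction for a general statistic.

\subsection{Assumptions}

Exact size requires nothing beyond $H_0$. The following assumptions are used to compare our tests with oracle tests.

\begin{assumption}[Gaussian innovations]\label{as:1}
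$x_i=G_i(e_i)$, where the vectors $(e_{1t},\dots,e_{nt})'$, $t\le T$, are i.i.d.\ $N(0,\Sigma)$ and all $\Sigma_{ii}>0$. The maps $G_i:\R^T\to\R^T$ are unknown, and $G_i(e_i)$ is stationary when $e_i\sim N(0,I_T)$.
\end{assumption}

The maps $G_i$ may be nonlinear. We write $P_0$ and $\E_0$ for the case $\Sigma=I_n$, and $R_*=(\rho_{ij})$ for the correlation matrix of $\Sigma$. The oracle observes
\[
u_i=e_i/\|e_i\|,\qquad R=(r_{ij})=(u_i'u_j),\qquad z_{ij}=\sqrt T\,r_{ij}.
\]
Let $\Pi$ be the cyclic forward shift on $\R^{T}$, so that $J_a'=\Pi^{a}J_0'$. The oracle counterpart of $\hat z_{ij}(a)$ is
\[
z_{ij}(a)=\sqrt T\,(\Pi^{a_i-A_i}u_i)'(\Pi^{a_j-A_j}u_j),\qquad\text{so that}\qquad z_{ij}(A)=z_{ij}.
\]

\begin{assumption}[Pairwise prewhitening]\label{as:2}
$S=S_T\to\infty$, and there is a sequence $\delta_T\to0$ such that, for all $i\ne j$ and $a\in\cA^{n}$,
\[
\E_0\big[\min\{1,|\hat z_{ij}(a)-z_{ij}(a)|\}\mid A\big]\le\delta_T .
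\]
\end{assumption}

This is a uniform version of the classical two-series property that residual and innovation cross-correlations differ by $o_P(T^{-1/2})$. It concerns independent units only, and $\delta_T$ need not bear any relation to $n$. We verify it for a large nonparametric class. Below, $\int$ denotes the average over $[-\pi,\pi]$.

\begin{assumption}[Heterogeneous linear dynamics]\label{as:3}
$G_i(e)=C_ie$, where $C_i$ is the lower Cholesky factor of a Toeplitz correlation matrix $\Gamma_i$. The spectral densities $\varphi(\omega)=\sum_h\gamma_he^{\mathrm ih\omega}$ of the $\Gamma_i$ belong to a fixed class $\mathcal F$ with
\[
\lim_{q\to\infty}\sup_{\varphi\in\mathcal F}\sum_{h>q}\gamma_h^{2}=0,\qquad
\lim_{\kappa\to0}\sup_{\varphi\in\mathcal F}\int\log(1+\kappa/\varphi)=0 .
\]
\end{assumption}

Here $e_{it}$ is a scaled error in forecasting $x_{it}$ from its own observed past. When all $\Gamma_i$ are equal, the errors follow the separable model of HKK. For a single density, the conditions say only that $\varphi\in L^{2}$ and $\log\varphi\in L^{1}$. They permit moving-average unit roots and long memory of order $d<1/4$, and they impose no smoothness.

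Given an integer $q$ and $\kappa>0$, compute for each unit
\[
\hat\gamma_h=\frac{\sum_tv_{it}v_{i,t+|h|}}{\|v_i\|^{2}},\qquad
\hat\varphi(\omega)=\kappa+\sum_{|h|<q}\Big(1-\frac{|h|}{q}\Big)\hat\gamma_he^{\mathrm ih\omega}.
\]
Let $\hat c_l$ be the Fourier coefficients of $\log\hat\varphi$. Factorizing the spectral estimate as in Bhansali (1974), set
\begin{equation}\label{eq:filter}
\hat b(\zeta)=\sum_{l\ge0}\hat b_l\zeta^{l}=\exp\Big(-\frac{\hat c_0}{2}-\sum_{l\ge1}\hat c_l\zeta^{l}\Big),\qquad
\hat e_{it}=\sum_{l<t}\hat b_lv_{i,t-l},\qquad \hat u_i=\frac{\hat e_i}{\|\hat e_i\|},
\end{equation}
with $\hat u_i=0$ if $v_i=0$.

\begin{proposition}[Prewhitening]\label{prop:white}
Let Assumptions~\ref{as:1} and~\ref{as:3} hold, with $S\to\infty$ and $S/T\to0$. There are sequences $q_T$ and $\kappa_T$, depending only on $\mathcal F$, $k$, and $(S_T)$, such that the residuals \eqref{eq:filter} satisfy, for every $1\le r<\infty$,
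\[
\E_0\big[|\hat z_{ij}(a)-z_{ij}(a)|^{r}+\|J_{A_i}'\hat u_i-u_i\|^{r}\mid A\big]\to0 .
\]
The convergence is uniform in $i\ne j$, $a$, $A$, the regressors, and the densities in $\mathcal F$. In particular, Assumption~\ref{as:2} holds.
\end{proposition}

\section{Main Results}\label{sec:main}

\subsection{Exact size}

\begin{theorem}[Exact Size]\label{thm:size}
Under $H_0$, the test \eqref{eq:test} rejects with probability exactly $\alpha$, for all $n$, $T$, $S$, $\eta$, and $Q$.
\end{theorem}

\begin{proof}
By stationarity, the law of $M_iJ_ax_i$ does not depend on $a$, so $v_i$ is independent of $A_i$. The pairs $(v_i,A_i)$ are independent across units, so $v$ is independent of $A$. Hence $\hat F$ is the conditional distribution function of $Q(A)+\eta\xi$ given $v$. It is continuous, and therefore $\hat F(Q(A)+\eta\xi)$ is uniform on $(0,1)$.
\end{proof}

\begin{remark}[Scope]
A misspecified filter affects power but not size. Panels that mix stationary and difference-stationary units are covered by differencing $y_i$ and $W_i$ first. The usual Monte Carlo version, with finitely many draws of $(A^{*},\xi)$, keeps level $\alpha$ by exchangeability.
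\end{remark}

\subsection{Replication of oracle statistics}\label{sec:rep}

View a statistic $f=f(R)$ as a function of $u_1,\dots,u_n$, and define its \emph{energy}
\[
\cE(f)=\frac1T\sum_{i=1}^{n}\E_0\|\nabla_{u_i}f\|^{2}=\Big(1-\frac2T\Big)\E_0\|\nabla_ef\|^{2},
\]
where $\nabla_{u_i}$ is the weak gradient on the unit sphere. Standardized polynomials of bounded degree in the $r_{ij}$ have bounded energy for all $n$. They include the CD, LM, and Moran-type statistics. A linear spectral statistic $\Tr g(R)$ has energy at most $4(n/T)\sup|g'|^{2}$.

Fix a degree $D\le T/2$ and a clipping level $\Lambda\ge1$. Let $p$ be the $L^{2}(P_0)$ projection of $f$ onto the polynomials of degree at most $D$ in $z=(z_{ij})_{i<j}$. Its Hoeffding decomposition with respect to $u_1,\dots,u_n$ is
\[
p=\E_0f+\sum_{2\le|I|\le2D}p_I .
\]
Each $p_I$ is a polynomial of degree at most $D$ in $(z_{ij})_{i,j\in I}$ (Lemma~\ref{lem:poly}). These polynomials are determined by $f$, $n$, and $T$, and do not involve the dynamics. Writing $[\,\cdot\,]_\Lambda$ for entrywise truncation to $[-\Lambda,\Lambda]$, define the feasible statistic
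\begin{equation}\label{eq:Qf}
Q_f(a)=\E_0f+\sum_{2\le|I|\le2D}\Cen_I\big\{p_I([\hat z]_\Lambda)\big\}(a).
\end{equation}

\begin{theorem}[Dimension-Free Replication]\label{thm:rep}
Under Assumptions~\ref{as:1}--\ref{as:2}, there are sequences $D_T$, $\Lambda_T$, and $\varepsilon_T\to0$, depending only on $(\delta_T)$ and $(S_T)$, with the following property. For all large $T$, every $n\ge2$, every $f(R)$ of finite energy, and every $1$-Lipschitz function $\chi$,
\begin{align}
\E_0\{Q_f(A)-f(R)\}^{2}&\le\varepsilon_T\,\cE(f),\label{eq:rep1}\\
\E_0\{\E^{*}\chi(Q_f(A^{*}))-\E_0\chi(f(R))\}^{2}&\le\varepsilon_T\,\cE(f).\label{eq:rep2}
\end{align}
\end{theorem}

\begin{remark}[Interpretation of Theorem~\ref{thm:rep}]
By \eqref{eq:rep1}, the feasible statistic reproduces the realized value of the oracle statistic. By \eqref{eq:rep2}, its randomization distribution reproduces the oracle null distribution. The dimension drops out because $A_i$ is uniform given $v_i$. The term indexed by $I$ in \eqref{eq:Qf} therefore has conditional mean exactly zero in each of its units, however the residuals were computed. The errors of different terms are orthogonal, so a small relative error in each term gives a small relative error in the sum.
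\end{remark}

\section{Power of the Tests}\label{sec:power}

\subsection{The Power Envelope Under Local Alternatives}

Let $\pi=\pi_T$ be a distribution on positive definite matrices $\Sigma$, and let $P_\pi$ be the resulting mixture. We call $(\pi_T)$ \emph{local} if, for some $\vartheta>0$, the mixture law of $T^{+}=\lceil(1+\vartheta)T\rceil$ i.i.d.\ $N(0,\Sigma)$ vectors is contiguous to their law under $\Sigma=I_n$. In words, slightly more i.i.d.\ data would still not permit a test with vanishing size and nonvanishing power. No symmetry, sparsity, or Gaussian limit is required. Examples include:
\begin{itemize}
\item a single $\Sigma$ with $T\|\Sigma-I_n\|_F^{2}=O(1)$, such as a local spatial model with known weights;
\item the dense mixtures of Hansen et al.\ (2026);
\item a factor with random loadings and strength strictly below the threshold in Onatski et al.\ (2013).
\end{itemize}
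The oracle power envelope is
\[
\Env_T(\pi)=\sup\{\E_\pi\phi(R):\ 0\le\phi\le1,\ \E_0\phi(R)\le\alpha\}.
\]
Since $R$ is sufficient for $(u_1,\dots,u_n)$, this is the highest power of any test that observes the innovations and is invariant to the scales of the units.

\begin{theorem}[No Loss of Local Power]\label{thm:env}
Let Assumptions~\ref{as:1}--\ref{as:2} hold, and let $n_T\ge2$ be arbitrary. For every local sequence $(\pi_T)$ there are $f_T$ and $\eta_T$, depending only on $(\pi_T)$, $(\delta_T)$, and $(S_T)$, such that the test \eqref{eq:test} based on $Q_{f_T}$ has size exactly $\alpha$ under every law in $H_0$ and satisfies
\[
\E_\pi\psi-\Env_T(\pi)\to0 .
\]
The convergence is uniform over all dynamics that satisfy Assumption~\ref{as:2} with the given $(\delta_T)$.
\end{theorem}

By Proposition~\ref{prop:white}, a single test attains the envelope for all assignments of spectral densities in $\mathcal F$ to the units. The restriction to local alternatives cannot simply be removed.

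\begin{proposition}[Nonlocal Alternatives]\label{prop:nonlocal}
Consider Assumptions~\ref{as:1} and~\ref{as:3} with $k=0$, unknown variances $\Sigma_{ii}\in[1,4]$, and $\mathcal F=\{\varphi:|\gamma_h|\le4^{-|h|}\}$. Under the alternative, let one uniformly chosen pair $(2j-1,2j)$ have innovation correlation one, all other correlations being zero. The oracle has a test with size zero and power one. If $n_T$ grows fast enough, every test that has level $\alpha$ on this class has power at most $\alpha+o(1)$ for some choice of dynamics and variances.
\end{proposition}

\subsection{The Minimax Detection Boundary}

For the explicit statistic \eqref{eq:lm}, power can be evaluated at each $R_*$ without contiguity. Put
\[
s=\|R_*-I_n\|_F^{2},\qquad \Delta_n=\frac{Ts}{2n},\qquad z_\alpha=\Phi^{-1}(1-\alpha).
\]
For $c>1$, let $\mathcal R_c$ be the set of positive definite correlation matrices with $\|R_*\|_{op}\le c$.

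\begin{theorem}[Sharp Minimax Power]\label{thm:lm}
Let the conditions of Proposition~\ref{prop:white} hold, and let $T/n\to\lambda_0\in(0,\infty)$.

\noindent(a) The test \eqref{eq:test} based on $LM$, with the residuals of Proposition~\ref{prop:white} and any $\eta_T\to0$, satisfies
\[
\sup_{R_*\in\mathcal R_c}\big|\E_{R_*}\psi-\Phi(\Delta_n-z_\alpha)\big|\to0,
\]
uniformly over the dynamics, variances, and regressors.

\noindent(b) For every $\Delta>0$ and all tests $\phi_T$ with $\E_0\phi_T\le\alpha$, including tests that know all $\beta_i$, $\Gamma_i$, and $\Sigma_{ii}=1$,
\[
\limsup_{T\to\infty}\ \inf_{R_*\in\mathcal R_c:\ \Delta_n\ge\Delta}\E_{R_*}\phi_T\le\Phi(\Delta-z_\alpha).
\]
\end{theorem}

Part (b) is a statement about i.i.d.\ data. It is a unit-diagonal version of the envelope of Hansen et al.\ (2026), and we include a short proof.

\begin{remark}[Relation to HKK]
With a common $\Gamma$, write $\tau_l=\Tr(\Gamma^{l})/T$, $K=\tau_4-2\tau_2\tau_3+\tau_2^{3}$, and $\lambda=T/n$. The oracle statistic of HKK has noncentrality $\Delta_n/(\tau_2^{2}+2K/\lambda)^{1/2}$. For AR(1) errors with coefficient $0.7$ and $n=T$, the divisor is about $5.5$. By Theorem~\ref{thm:lm}, neither term in the divisor is intrinsic to the testing problem.
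\end{remark}

\section{Conclusion and Discussion}\label{sec:concl}

Stationarity of each unit is enough for exact tests of cross-sectional independence in panel regressions. If in addition the series can be prewhitened two at a time, these tests attain every local power envelope of the i.i.d.\ Gaussian problem, in any dimension.

The results have limits. The tests are randomized through the offsets, and they rely on stationarity, which excludes deterministic shifts in volatility. The power theory concerns contemporaneous correlation of Gaussian innovations. The tuning sequences are obtained by a diagonal argument and depend on the class of dynamics, although size does not depend on them. The test of Theorem~\ref{thm:env} depends on $\pi$, as the oracle test does, and may be costly to compute. We report no simulations, so the finite-sample choice of $S$, $q$, and $\kappa$ remains to be studied.

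\section*{References}
\begingroup
\setlength{\leftskip}{2em}\setlength{\parindent}{-2em}\setlength{\parskip}{0.3\baselineskip}

Baltagi, B. H., Feng, Q., \& Kao, C. (2012). A Lagrange multiplier test for cross-sectional dependence in a fixed effects panel data model. \textit{Journal of Econometrics}, 170, 164--177.

Baltagi, B. H., Kao, C., \& Peng, B. (2016). Testing cross-sectional correlation in large panel data models with serial correlation. \textit{Econometrics}, 4, Article 44.

Besag, J., \& Clifford, P. (1989). Generalized Monte Carlo significance tests. \textit{Biometrika}, 76, 633--642.

Bhansali, R. J. (1974). Asymptotic properties of the Wiener--Kolmogorov predictor. I. \textit{Journal of the Royal Statistical Society, Series B}, 36, 61--73.

Breusch, T. S., \& Pagan, A. R. (1980). The Lagrange multiplier test and its applications to model specification in econometrics. \textit{Review of Economic Studies}, 47, 239--253.

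Cai, T. T., \& Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. \textit{Bernoulli}, 19, 2359--2388.

F\"uredi, Z., \& Koml\'os, J. (1981). The eigenvalues of random symmetric matrices. \textit{Combinatorica}, 1, 233--241.

Hansen, P. R., Ploberger, W., \& Tong, C. (2026). \textit{Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives}. arXiv:2609.27200.

Harris, K. D. (2020). \textit{A shift test for independence in generic time series}. arXiv:2012.06862.

Haugh, L. D. (1976). Checking the independence of two covariance-stationary time series: A univariate residual cross-correlation approach. \textit{Journal of the American Statistical Association}, 71, 378--385.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \textit{Annals of Mathematical Statistics}, 23, 169--192.

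Hong, Y. (1996). Testing for independence between two covariance stationary time series. \textit{Biometrika}, 83, 615--625.

Hounyo, U., Kao, C., \& Kim, M. S. (2025). Serial dependence robust bootstrap test for cross-sectional correlation. \textit{Econometrics Journal}, 28, 442--461.

Hounyo, U., Kao, C., \& Kim, M. S. (2026). \textit{A high-dimensional LM test for cross-sectional independence with serially correlated data}. arXiv:2611.02308.

Janson, S. (1997). \textit{Gaussian Hilbert spaces}. Cambridge University Press.

Juodis, A., \& Reese, S. (2022). The incidental parameters problem in testing for remaining cross-section correlation. \textit{Journal of Business \& Economic Statistics}, 40, 1191--1203.

Kunisky, D., Wein, A. S., \& Bandeira, A. S. (2019). \textit{Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio}. arXiv:1907.11636.

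Liang, R., Dyson, S., Barber, R. F., \& Holz, D. E. (2025). \textit{False positive control in time series coincidence detection}. arXiv:2512.17372.

Loubaton, P., Rosuel, A., \& Vallet, P. (2025). \textit{Correlation tests and sample spectral coherence matrix in the high-dimensional regime}. arXiv:2501.04371.

Onatski, A., Moreira, M. J., \& Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \textit{Annals of Statistics}, 41, 1204--1231.

Schott, J. R. (2005). Testing for complete independence in high dimensions. \textit{Biometrika}, 92, 951--956.

Taqqu, M. S. (1977). Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 40, 203--238.

Wang, H., Liu, B., Feng, L., \& Ma, Y. (2023). \textit{Fisher's combined probability test for cross-sectional independence in panel data models with serial correlation}. arXiv:2309.08543.

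Weyl, H. (1939). \textit{The classical groups}. Princeton University Press.

Yuan, A. E., \& Shou, W. (2024). A rigorous and versatile statistical test for correlations between stationary time series. \textit{PLoS Biology}, 22, e3002758.

\endgroup

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\bigskip
\noindent In the Appendix, $\|\cdot\|_r$ is the $L^{r}$ norm, and $C$ denotes constants that do not depend on $n$ or $T$. Appendices~\ref{app:rep} and~\ref{app:white} work under $P_0$ throughout.

\section{Proof of Theorem~\ref{thm:rep}}\label{app:rep}

\begin{lemma}[Polynomial approximation]\label{lem:poly}
We have $\Var(f)\le\cE(f)$ and $\|f-p\|_2^{2}\le\cE(f)/D$. For $I\neq\emptyset$, the Hoeffding component $p_I$ is a polynomial of degree at most $D$ in $(z_{ij})_{i,j\in I}$, and it vanishes unless $2\le|I|\le2D$.
\end{lemma}

\begin{proof}
Expand $f$ in products of spherical harmonics of degrees $\ell_1,\dots,\ell_n$. A component of total degree $\ell=\sum_i\ell_i$ enters $\cE(f)$ with weight $\sum_i\ell_i(\ell_i+T-2)/T\ge\ell/2$. Each component is invariant under a common orthogonal transformation of the $u_i$. In particular $\ell$ is even, which gives the variance bound.

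An orthogonally invariant polynomial of degree at most $2D$ in several vectors is a polynomial of degree at most $D$ in their inner products (Weyl, 1939). The components with $\ell\le2D$ therefore sum to such a polynomial, and the others have total squared norm at most $\cE(f)/D$.

Conditional expectations of $p$ given subsets of the $u_i$ are again invariant polynomials of degree at most $2D$. This gives the form of $p_I$ and shows that $p_I=0$ when $|I|=1$. Finally, a monomial of degree $D$ in $z$ involves at most $2D$ units.
\end{proof}

\begin{lemma}[Lagged correlations]\label{lem:mom}
For $i<j$ and $h\in\mathbb Z/T\mathbb Z$, let $\zeta_{ijh}=\sqrt T\,u_i'\Pi^{h}u_j$. Every mixed moment of fixed order of these variables differs by $o(1)$, uniformly in the indices, from the corresponding moment of independent standard normals.
\end{lemma}

\begin{proof}
The Gaussian quadratic forms $T^{-1/2}e_i'\Pi^{h}e_j$ are centered and uncorrelated, with unit variance. A joint cumulant of order $r\ge3$ is $T^{-r/2}$ times a bounded number of traces of powers of $\Pi$, so it is $O(T^{1-r/2})$. The claim therefore holds for these forms. They equal $\zeta_{ijh}\|e_i\|\|e_j\|/T$. The norms are independent of the directions, and every moment of $\|e_i\|/\sqrt T$ tends to one.
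\end{proof}

Let $|p_I|$ be the Euclidean norm of the coefficient vector of $p_I$. By Lemma~\ref{lem:mom}, the Gram matrix of the monomials of degree at most $D$ on $2D$ units converges to a positive definite matrix. Hence, for $T$ larger than a number depending only on $D$,
\begin{equation}\label{eq:coef}
|p_I|\le C_D\|p_I\|_2 .
\end{equation}

\begin{lemma}[Averaging over offsets]\label{lem:avg}
Fix $D$. For $\emptyset\ne J\subset I$,
\[
\big\|\Av_J\{p_I(z(\cdot))\}(A)\big\|_2\le o(1)\,\|p_I\|_2,
\]
where the $o(1)$ depends only on $D$, $S$, and $T$.
\end{lemma}

\begin{proof}
The squared norm equals $\E[p_I(z(B))p_I(z(B'))]$, where $B$ and $B'$ agree with $A$ outside $J$ and are independent and uniform on $J$. Given the offsets, each $z_{ij}(B)$ and $z_{ij}(B')$ is one of the $\zeta_{ijh}$. For a pair inside $I\setminus J$, the two lags coincide. For a pair that meets $J$, they coincide with probability at most $1/S$. The event that such a coincidence occurs contributes $O(|p_I|^{2}/S)$.

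Outside that event, Lemma~\ref{lem:mom} shows that the conditional expectation is $\E[p_I(g)p_I(g')]+o(|p_I|^{2})$. Here $g$ and $g'$ are standard Gaussian arrays that agree on pairs inside $I\setminus J$ and are otherwise independent.

Now let $z'$ be computed after replacing the $u_j$, $j\in J$, by independent copies. Lemma~\ref{lem:mom} gives the same approximation for $\E[p_I(z)p_I(z')]$. This last expectation is zero, because $\E(p_I\mid u_i,\ i\in I\setminus J)=0$. Hence $\E[p_I(g)p_I(g')]=o(|p_I|^2)$, and \eqref{eq:coef} completes the proof.
\end{proof}

We now prove the theorem, with $D$ and $\Lambda$ fixed until Step~4.

\emph{Step 1: One component.} Put $Q_I=\Cen_I\{p_I([\hat z]_\Lambda)\}$. For every $a$,
\[
\big|p_I([\hat z(a)]_\Lambda)-p_I([z(a)]_\Lambda)\big|
\le C_D|p_I|\Lambda^{D}\sum_{i<j\in I}\min\{1,|\hat z_{ij}(a)-z_{ij}(a)|\}.
\]
The $z_{ij}(a)$ have bounded moments of all orders, so $\|p_I([z(a)]_\Lambda)-p_I(z(a))\|_2\le C_D|p_I|/\Lambda$, conditionally on any value of $A$. Expand $\Cen_I=\sum_{J\subset I}(-1)^{|J|}\Av_J$. Assumption~\ref{as:2}, \eqref{eq:coef}, and Lemma~\ref{lem:avg} give
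\begin{equation}\label{eq:one}
\|Q_I(A)-p_I(z)\|_2\le c_T\|p_I\|_2,\qquad c_T=C_D(\Lambda^{D}\delta_T^{1/2}+\Lambda^{-1})+o(1).
\end{equation}

\emph{Step 2: Orthogonality.} The pairs $(e_i,A_i)$ are independent across units, and $Q_I(A)-p_I(z)$ depends only on those with $i\in I$. Integrate out one of these pairs. Then $p_I(z)$ gives zero by definition. The term $Q_I(A)$ also gives zero: it depends on the pair only through $(v_i,A_i)$, the offset $A_i$ is uniform given $v_i$, and $\Av_i\Cen_I=0$. The differences for distinct sets $I$ are therefore orthogonal. Since $\sum_I\|p_I\|_2^{2}\le\Var(f)$, Lemma~\ref{lem:poly} yields
\begin{equation}\label{eq:sum}
\|Q_f(A)-f\|_2\le(c_T+D^{-1/2})\,\cE(f)^{1/2}.
\end{equation}

\emph{Step 3: The randomization distribution.} The vectors $u_i^{*}=\Pi^{A_i^{*}-A_i}u_i$ are i.i.d.\ uniform on the sphere and independent of the offsets. The array $z(a)$ has the same expression in terms of $(u^{*},A^{*})$ as in terms of $(u,A)$. Let $f^{*}$ denote $f$ evaluated at the $u_i^{*}$. Steps~1 and~2, applied to the independent triples $(e_i,A_i,A_i^{*})$, show that $\|Q_f(A^{*})-f^{*}\|_2$ obeys the bound \eqref{eq:sum}.

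Put $g=\chi(f)$, so that $\cE(g)\le\cE(f)$. Let $p^{g}_I$ be the components of its degree-$D$ projection. The variables $\E^{*}p_I^{g}(z(A^{*}))=\Av_I\{p_I^{g}(z(\cdot))\}$ are orthogonal for distinct $I$, because integrating out any $u_i$, $i\in I$, gives zero. Lemmas~\ref{lem:poly} and~\ref{lem:avg} therefore give
\begin{equation}\label{eq:rand}
\|\E^{*}\chi(f^{*})-\E\chi(f)\|_2\le\{D^{-1/2}+o(1)\}\,\cE(f)^{1/2}.
\end{equation}
Replacing $f^{*}$ by $Q_f(A^{*})$ adds at most the right side of \eqref{eq:sum}.

\emph{Step 4: Assembly.} Take $\Lambda=D\max(C_D,1)$. The square roots of the left sides of \eqref{eq:rep1} and \eqref{eq:rep2} are then at most $4D^{-1/2}\cE(f)^{1/2}$ for $T\ge T_D$. The threshold $T_D$ depends only on $D$, $(\delta_T)$, and $(S_T)$. Let $D_T\to\infty$ so slowly that $T\ge T_{D_T}$, and put $\varepsilon_T=16/D_T$.

\section{Proof of Theorem~\ref{thm:env}}

We first show that discarding a fixed fraction of the periods makes any rotation-invariant statistic smooth, uniformly in $n$.

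\begin{lemma}[Energy of a conditional expectation]\label{lem:energy}
Let $g$ be a square-integrable function of an $n\times T^{+}$ standard Gaussian matrix, invariant under right multiplication by orthogonal matrices. Let $R$ be computed from the first $T$ columns, and suppose that $d=T^{+}-T+1\ge4$. Then
\[
\cE\big(\E_0(g\mid R)\big)\le\frac{2T}{d}\,\E_0g^{2}.
\]
\end{lemma}

\begin{proof}
Let $\bar g$ be the conditional expectation of $g$ given the first $T$ columns. Fix $t\le T$ and condition on the other $T-1$ of these columns. Then $g$ is a function of the remaining $n\times d$ matrix $Y$, and it is still invariant on the right. For a unit vector $\theta\in\R^{d}$, the function $w\mapsto\E(g\mid Y\theta=w)$ does not depend on $\theta$. It is $\bar g$ viewed as a function of column $t$.

Let $\bar g_\ell$ and $g_\ell$ be the Hermite components of order $\ell$ of this function and of $g(Y)$. Take $\theta$ and $\tilde\theta$ independent and uniform on the unit sphere, and put $\mu_\ell=\E(\theta'\tilde\theta)^{\ell}$. By Mehler's formula, $\E_\theta\bar g_\ell(Y\theta)$ has squared norm $\mu_\ell\|\bar g_\ell\|_2^{2}$. It lies in the chaos of order $\ell$, so
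\[
\|\bar g_\ell\|_2^{2}=\E\{g_\ell(Y)\,\E_\theta\bar g_\ell(Y\theta)\}\le\mu_\ell^{1/2}\|g_\ell\|_2\|\bar g_\ell\|_2 .
\]
We have $\mu_\ell=0$ for odd $\ell$, $\mu_2=1/d$, and $\mu_{\ell+2}=\mu_\ell(\ell+1)/(\ell+d)$. For $d\ge4$, it follows that $\ell\mu_\ell\le2/d$. The expected squared gradient of $\bar g$ in column $t$ is thus $\sum_\ell\ell\|\bar g_\ell\|_2^{2}\le(2/d)\|g\|_2^{2}$. Removing the conditioning and summing over $t$ gives $\E_0\|\nabla\bar g\|^{2}\le(2T/d)\E_0g^{2}$.

Finally, $f=\E_0(g\mid R)=\E_0(\bar g\mid u_1,\dots,u_n)$ is the average of $\bar g$ over the norms $\|e_i\|$. By the chain rule and Cauchy--Schwarz,
\[
\|\nabla_{u_i}f\|^{2}\le\E_0\|e_i\|^{2}\ \E_0\big(\|\nabla_{e_i}\bar g\|^{2}\mid u_1,\dots,u_n\big).
\]
This holds for polynomial $\bar g$ and extends to the Gaussian Sobolev space by density. Since $\E_0\|e_i\|^{2}=T$, the lemma follows.
\end{proof}

\emph{Step 1: The statistic.} Let $L^{+}$ be the mixture likelihood ratio for $T^{+}$ periods. It is invariant on the right, and contiguity makes it uniformly integrable under $P_0$. The likelihood ratio of $R$ is $L=\E_0(L^{+}\mid R)$. With $\varepsilon_T$ from Theorem~\ref{thm:rep}, put
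\[
\eta=\varepsilon_T^{1/4},\qquad f=\E_0\{\min(L^{+},1/\eta)\mid R\}.
\]
Then $\E_0|L-f|\to0$. Since $\E_0\min(L^{+},1/\eta)^{2}\le1/\eta$, Lemma~\ref{lem:energy} gives $\cE(f)\le2/(\vartheta\eta)$. Consequently
\begin{equation}\label{eq:small}
\varepsilon_T\,\cE(f)/\eta^{2}\le2\eta/\vartheta\to0 .
\end{equation}

\emph{Step 2: Agreement with an oracle test.} Let $F(c)=\E_0\Phi((c-f)/\eta)$ and $\phi=\mathbf 1\{F(f+\eta\xi)>1-\alpha\}$. By \eqref{eq:rep2} and \eqref{eq:small}, $\sup_c\E_0\{\hat F(c)-F(c)\}^{2}\to0$. Both functions are continuous distribution functions. Comparing them on a finite grid of quantiles of $F$ gives $\sup_c|\hat F(c)-F(c)|\to0$ in $P_0$-probability. Since $F$ is $\eta^{-1}$-Lipschitz, \eqref{eq:rep1} and \eqref{eq:small} then give
\[
\hat F(Q_f(A)+\eta\xi)-F(f+\eta\xi)=o_{P_0}(1).
\]
The variable $F(f+\eta\xi)$ is uniform, so $P_0(\psi\ne\phi)\to0$. This event is determined by $(e,A,\xi)$, and contiguity implies $P_\pi(\psi\ne\phi)\to0$. The argument applies along every sequence of admissible dynamics, which gives uniformity.

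\emph{Step 3: Optimality.} The test $\phi$ has size $\alpha$ and uses only $R$ and $\xi$, so $\E_\pi\phi\le\Env_T(\pi)$. Let $\phi'(R)$ be any test of size $\alpha$. Since $\phi$ rejects for large values of $f+\eta\xi$, we have $\E_0\{(f+\eta\xi)(\phi-\phi')\}\ge0$. Hence
\[
\E_\pi\phi-\E_\pi\phi'=\E_0\{L(\phi-\phi')\}\ge-\E_0|L-f|-\eta\to0 .
\]
Exact size follows from Theorem~\ref{thm:size}.

\section{Proof of Proposition~\ref{prop:white}}\label{app:white}

We condition on $A$ and drop the unit index. Until the last step, $q$ and $\kappa$ are fixed. All limits are uniform over $\mathcal F$, the offsets, and the regressors. Note that $\sup_{\mathcal F}\int\varphi^{2}<\infty$.

Extend $x$ to a stationary Gaussian sequence with Wold representation $x_t=\sum_{l\ge0}w_l\tilde e_{t-l}$. The $\tilde e_t$ are i.i.d.\ $N(0,1)$, the transfer function satisfies $|w|^{2}=\varphi$, and $w_0=\exp(\frac12\int\log\varphi)$. Let $\varphi_q$ and $b$ be defined like $\hat\varphi$ and $\hat b$, with $\gamma_h$ in place of $\hat\gamma_h$.

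\emph{Step 1: The population filter.} Put $g=bw$ and $\varrho=\varrho(q,\kappa)=\sup_{\mathcal F}(\int|g-1|^{4})^{1/4}$. We claim that
\begin{equation}\label{eq:varrho}
\lim_{\kappa\to0}\limsup_{q\to\infty}\varrho(q,\kappa)=0 .
\end{equation}
We have $|g|^{2}=\varphi/\varphi_q$ and $\varphi_q\ge\kappa$, and $\varphi_q\to\varphi+\kappa$ in $L^{2}$ as $q\to\infty$. Hence
\[
|g|^{2}-1\to-\frac{\kappa}{\varphi+\kappa}\ \text{ in }L^{2},\qquad
\int g=b_0w_0\to\exp\Big\{-\frac12\int\log(1+\kappa/\varphi)\Big\}.
\]
Since $\{\kappa/(\varphi+\kappa)\}^{2}\le\log(1+\kappa/\varphi)$, both $\||g|^{2}-1\|_2$ and $\|g-1\|_2^{2}=\int|g|^{2}-2b_0w_0+1$ vanish in the iterated limit. The inequality $|g-1|^{2}\le2(|g|^{2}-1)+4$ gives
\[
\|g-1\|_4^{4}\le2\|g-1\|_4^{2}\,\||g|^{2}-1\|_2+4\|g-1\|_2^{2},
\]
and \eqref{eq:varrho} follows. From now on we assume $\varrho\le1/2$.

Both $\varphi_q$ and $\hat\varphi$ are trigonometric polynomials of degree less than $q$ with values in $[\kappa,\kappa+q]$. All such polynomials extend to a common annulus around the unit circle with real part at least $\kappa/2$. Cauchy's estimates give $C$ and $\theta<1$, depending only on $(q,\kappa)$, such that
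\begin{equation}\label{eq:geom}
|b_l|\le C\theta^{l},\qquad|\hat b_l-b_l|\le C\theta^{l}\max_{h<q}|\hat\gamma_h-\gamma_h| .
\end{equation}

\emph{Step 2: A norm for Gaussian vectors.} For a centered Gaussian vector $X$ of dimension at most $T$, put $\nu(X)=\{T^{-1}\Tr(\Cov(X)^{2})\}^{1/4}$. This is a normalized Schatten $4$-norm of the linear map that produces $X$ from white noise. It is therefore subadditive on jointly Gaussian vectors, and $\nu(BX)\le\|B\|_{op}\nu(X)$. If $X$ and $\tilde X$ are independent and $\|B\|_{op}\le1$, then
\begin{equation}\label{eq:bil}
\|T^{-1/2}X'B\tilde X\|_r\le C_r\,\nu(X)\nu(\tilde X).
\end{equation}
For $r=2$ this is Cauchy--Schwarz for traces, and Gaussian hypercontractivity extends it to all $r$. Also, $\|X\|^{2}/T$ has mean at most $\nu(X)^{2}$ and variance $2\nu(X)^{4}/T$.

For a segment of a stationary sequence, $\nu^{4}$ is at most the integral of the squared spectral density. If $P$ is an orthogonal projection and $\Gamma$ is the covariance matrix of a segment of $x$, then for every $l$,
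\[
\|P\Gamma P\|_F\le(2l+1)\operatorname{rank}(P)^{1/2}+\Big(T\sum_{|h|>l}\gamma_h^{2}\Big)^{1/2}.
\]
Thus any projection of rank $o(T)$ of such a segment has $\nu\to0$.

\emph{Step 3: The residuals.} Let $N$ be the $m\times m$ lag matrix, so that $\hat e=\hat b(N)v$. Put $X=J_A'b(N)v-e$. We show that
\begin{equation}\label{eq:X}
\limsup_{T\to\infty}\nu(X)\le\varrho
\end{equation}
by passing from $J_A'b(N)v$ to $e$ in four moves.
\begin{enumerate}
\item Since $I-M$ has rank at most $kS=o(T)$, we have $\nu(v-J_Ax)\to0$.
\item The vector $J_A'N^{l}J_Ax$ is $(x_{t-l})_{t\le T}$ with at most $S+l$ coordinates set to zero. By \eqref{eq:geom}, $J_A'b(N)J_Ax$ differs from $(\sum_lb_lx_{t-l})_{t\le T}$ by $o(1)$ in $\nu$.
\item The sequence $\sum_lb_lx_{t-l}-\tilde e_t$ has spectral density $|g-1|^{2}$, so it has $\nu\le\varrho$.
\item The covariance matrix of $\tilde e-e$ has operator norm at most $4$ and trace $2\sum_{t=0}^{T-1}(1-w_0/\sigma_t)$. Here $\sigma_t^{2}\ge w_0^2$ is the variance of the forecast error given $t$ past values. Truncating $b$ at lag $t$ produces a forecast, so $\sigma_t/w_0\le(1+\varrho+C\theta^{t})/(1-\varrho)$. This holds for every admissible $(q,\kappa)$. By \eqref{eq:varrho}, $\sigma_t/w_0\to1$ uniformly, and hence $\nu(\tilde e-e)\to0$.
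\end{enumerate}

The sample autocovariances of $J_Ax$ have variance $O(T^{-1})$, and $\|v-J_Ax\|^{2}=o_P(T)$. Since $|\hat\gamma_h|\le1$, it follows that $\hat\gamma_h\to\gamma_h$ in every $L^{r}$. Now write
\[
J_A'\hat e=e+X+\sum_l(\hat b_l-b_l)J_A'N^{l}v .
\]
For two independent units and any $h$, \eqref{eq:geom}--\eqref{eq:X} and H\"older's inequality give
\begin{equation}\label{eq:num}
\limsup_{T\to\infty}\big\|T^{-1/2}\{(J_{A_i}'\hat e_i)'\Pi^{h}J_{A_j}'\hat e_j-e_i'\Pi^{h}e_j\}\big\|_r\le C_r\varrho,
\end{equation}
where $C_r$ depends only on $r$. Moreover, $\|J_A'\hat e-e\|/\sqrt T\le\varrho+o_P(1)$.

\emph{Step 4: Normalization.} The inverse of $\hat b(N)$ is a section of the Toeplitz operator with symbol $1/\hat b$. Hence $\|\hat e\|^{2}\ge\|v\|^{2}/(\kappa+q)$. The covariance matrix of $v$ has trace $T+o(T)$ and squared Frobenius norm $O(T)$, so a positive fraction of its eigenvalues exceed $1/4$. Comparison with a chi-squared variable shows that each moment of $\sqrt T/\|\hat e\|$ is bounded for large $T$. By uniform integrability,
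\[
\limsup_{T\to\infty}\big\|\sqrt T/\|\hat e\|-1\big\|_r\le2\varrho .
\]
Together with Step~3, this bounds the limit superior of the $L^{r}$ norms of $\hat z_{ij}(a)-z_{ij}(a)$ and of $J_{A_i}'\hat u_i-u_i$ by $C_r\varrho$. By \eqref{eq:varrho}, a diagonal choice of $(q_T,\kappa_T)$ makes both tend to zero for every $r$.

\section{Proof of Proposition~\ref{prop:nonlocal}}

The oracle rejects when some $r_{ij}$ with $i\neq j$ equals one. For the lower bound, draw $\sigma=\Sigma_{ii}^{1/2}$ uniformly from $(1,2)$ and $\gamma_h$ uniformly from $(-4^{-h},4^{-h})$, independently over $h\ge1$ and over units. Fix a standardized innovation vector $e$ whose first coordinate is nonzero. The map $(\sigma,\gamma_1,\dots,\gamma_{T-1})\mapsto\sigma C(\gamma)e$ is analytic. At $\gamma=0$ its Jacobian has columns $e,\sigma Ne,\dots,\sigma N^{T-1}e$, where $N$ is now the $T\times T$ lag matrix. These columns are linearly independent. The Jacobian is therefore nonsingular almost everywhere, and the law of the series given $e$ has a density.

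Consequently, two series with the same standardized innovations have a joint density. They have a likelihood ratio with mean one relative to two independent series, whose joint density is positive. The likelihood ratio of the whole panel is the average of $\lfloor n/2\rfloor$ i.i.d.\ copies of this variable. For fixed $T$, it tends to one in $L^{1}$ as $n\to\infty$. If $n_T$ grows fast enough, the power of any level-$\alpha$ test, averaged over dynamics and variances, is therefore at most $\alpha+o(1)$.

\section{Proof of Theorem~\ref{thm:lm}}

The map $v_i\mapsto\hat u_i$ is odd and invariant to positive rescaling, so we may take $\Sigma=R_*=I_n+E$. Let $f_0=n^{-1}\sum_{i<j}(z_{ij}^{2}-1)$ be the oracle LM statistic. We use the case $\Gamma=I_T$ of Theorem~2 and Lemmas~5--6 of HKK: along any sequence $R_*\in\mathcal R_c$,
\begin{equation}\label{eq:hkk}
f_0-\Delta_n=O_P(1),\qquad\text{and}\qquad f_0-\Delta_n\overset{d}{\to}N(0,1)\ \text{ if }s=O(1).
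\end{equation}
We also use $\sum_j\rho_{ij}^{2}=(R_*^{2})_{ii}\le c$.

\subsection{Part (a)}

\emph{Step 1: The error kernel.} Let $B$ be either $A$ or $A^{*}$. Define
\[
\hat\Psi_i=J_{B_i}'\hat u_i\hat u_i'J_{B_i}-\frac1S\sum_{a\in\cA}J_a'\hat u_i\hat u_i'J_a,\qquad
\Psi_i=\Pi^{B_i-A_i}u_iu_i'\Pi^{A_i-B_i}-\frac{I_T}{T},
\]
and $H_{ij}=T(\langle\hat\Psi_i,\hat\Psi_j\rangle_F-\langle\Psi_i,\Psi_j\rangle_F)$. Then $n^{-1}\sum_{i<j}H_{ij}$ equals $LM(A)-f_0$ when $B=A$, and $LM(A^{*})-f_0^{*}$ when $B=A^{*}$.

Both matrices are even in $e_i$, have mean zero, and have Frobenius norm at most $2$. Since $\E(u_i'\Pi^{h}u_i)^{2}\le C/T$ for $h\not\equiv0$, the average of $S$ shifts of $u_iu_i'$ has expected squared norm $O(1/S)$. Proposition~\ref{prop:white} then gives $\|\hat\Psi_i-\Psi_i\|_F\to0$ in probability. Under $P_0$, Proposition~\ref{prop:white} and Lemma~\ref{lem:avg} show that $H_{ij}$ tends to zero in $L^{2}$ and is bounded in $L^{8}$. Hence there is $\epsilon=\epsilon_T\to0$ such that, for all $i\ne j$,
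\[
\E\|\hat\Psi_i-\Psi_i\|_F^{4}\le\epsilon^{2},\qquad\E_0H_{ij}^{4}\le\epsilon^{2}.
\]

\emph{Step 2: Expansion in the correlations.} Call a pair \emph{heavy} if $|\rho_{ij}|>1/10$, and \emph{light} otherwise. Let $I$ and $I'$ be pairs such that $V=I\cup I'$ contains no heavy pair. We claim that
\begin{equation}\label{eq:exp}
\E(H_IH_{I'})=\sum_\nu c_\nu\prod_{i<j\in V}\rho_{ij}^{\nu_{ij}},\qquad|c_\nu|\le C\epsilon T^{2}3^{|\nu|}.
\end{equation}
Here $\nu$ ranges over loopless multigraphs on $V$, $|\nu|$ is the number of edges, and $c_\nu$ does not depend on the correlations. Moreover, $c_\nu=0$ unless all degrees are even and every vertex outside $I\cap I'$ has positive degree.

The argument follows Taqqu (1977). Write $H_{ij}/T=\langle\hat\Psi_i-\Psi_i,\hat\Psi_j\rangle_F+\langle\Psi_i,\hat\Psi_j-\Psi_j\rangle_F$ and average over the offsets. Then $H_IH_{I'}/T^{2}$ becomes a sum of four contractions of even tensor-valued functions $F_i(e_i)$, $i\in V$, with $\prod_i\|F_i\|_2\le C\epsilon$. No tensor is contracted with itself, and $\E F_i=0$ for $i\notin I\cap I'$.

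Expand each $F_i$ in Hermite polynomials. Its kernel of order $d$ has Frobenius norm at most $\|F_i\|_2/\sqrt{d!}$. In the diagram formula (Janson, 1997, Chap.~3), a multigraph $\nu$ with degrees $d_i$ arises from $\prod_id_i!/\prod_{i<j}\nu_{ij}!$ pairings. Each resulting contraction is bounded by the product of the Frobenius norms of the kernels. The coefficient of $\nu$ is therefore at most
\[
\prod_{i\in V}\Big(\frac{d_i!}{\prod_{j\ne i}\nu_{ij}!}\Big)^{1/2}\|F_i\|_2\le3^{|\nu|}\prod_{i\in V}\|F_i\|_2 .
\]
Termwise integration is valid because the joint law of $(e_i)_{i\in V}$ has a square-integrable density relative to the product law. The restrictions on the degrees follow from evenness and centering.

\emph{Step 3: A single pair.} For a light pair with correlation $\rho$, \eqref{eq:exp} gives $\E H_{ij}^{2}=c_0+c_2\rho^{2}+O(\epsilon T^{2}\rho^{4})$, with $0\le c_0\le\epsilon$. The likelihood ratio of the pair has second moment $(1-\rho^{2})^{-T}$ under $P_0$. At $\rho^{2}=1/T$, Cauchy--Schwarz thus gives $\E H_{ij}^{2}\le2\epsilon$, which forces $c_2\le C\epsilon T$. For a heavy pair, $\E H_{ij}^{2}\le C\epsilon T^{2}$ directly. In all cases,
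\begin{equation}\label{eq:pair}
\E H_{ij}^{2}\le C\epsilon(1+T\rho_{ij}^{2})^{2}.
\end{equation}

\emph{Step 4: Summation.} There are at most $100s$ heavy pairs, so their sum has $L^{2}$ norm at most $C\epsilon^{1/2}Ts$. For light $I$ and $I'$, we split $\sum\E(H_IH_{I'})$ into four parts.
\begin{enumerate}
\item The terms with $I=I'$ contribute at most $C\epsilon(n^{2}+T^{2}s)$, by \eqref{eq:pair}.
\item Suppose a heavy pair joins $I$ to $I'$. These terms contribute at most $Cs(\max_i\sum_j\|H_{ij}\|_2)^{2}\le C\epsilon n^{2}s$.
\item In the remaining cases, \eqref{eq:exp} applies. If $I=\{i,j\}$ and $I'=\{i,l\}$, the multigraphs in which $i$ is isolated sum to the value of $\E(H_{ij}H_{il})$ at $\rho_{ij}=\rho_{il}=0$. Given unit $i$, the two factors are centered and even. Mehler's formula bounds this value by $\epsilon\rho_{jl}^{2}$. The total is at most $C\epsilon ns$.
\item Every other multigraph has three or four vertices, all of positive even degree, and is a union of cycles. It therefore contains a spanning subgraph without isolated vertices of one of three kinds: a $4$-cycle, a triangle with at most one pendant double edge, or a forest of double edges with at most two components. Summed over labels in absolute value, a $4$-cycle gives at most $s^{2}$, a triangle at most $s^{3/2}$, and a double edge at most $s$. Each pendant double edge adds a factor of at most $c$. The edges outside the subgraph give geometric series with ratio at most $3/10$. The total is at most $C\epsilon T^{2}(s+s^{2})$.
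\end{enumerate}
Since $T\asymp n$, we conclude that
\begin{equation}\label{eq:close}
\|LM(A)-f_0\|_2+\|LM(A^{*})-f_0^{*}\|_2\le C\epsilon^{1/2}(1+s).
\end{equation}

\emph{Step 5: Diverging signal.} Put $Q_{ij}=(\Cen_{\{i,j\}}\hat z_{ij}^{2})(A^{*})$. These variables are orthogonal given the data. The form $T^{-1/2}e_i'\Pi^{h}e_j$ has variance at most $2$ and mean $\sqrt T\rho_{ij}\mathbf 1\{h\equiv0\}$, and the random lag vanishes with probability at most $1/S$. Thus $\E z_{ij}(A^{*})^{4}\le C(1+T^{2}\rho_{ij}^{4}/S)$, and \eqref{eq:pair} gives
\begin{equation}\label{eq:Qij}
\E Q_{ij}^{2}\le C\{1+(\epsilon+S^{-1})T^{2}\rho_{ij}^{4}\}.
\end{equation}
Hence $\E\,LM(A^{*})^{2}\le C(1+s)$. If $s\to\infty$, then $LM(A)/s\to\lambda_0/2$ in probability by \eqref{eq:hkk} and \eqref{eq:close}. Chebyshev's inequality for the randomization distribution shows that the power tends to one.

\emph{Step 6: Bounded signal.} Let $s=O(1)$, and let $A^{**}$ be another independent copy of $A$. We show that
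\begin{equation}\label{eq:hoef}
(LM(A^{*}),LM(A^{**}))\overset{d}{\to}N(0,I_2).
\end{equation}
Under $P_0$ this follows from \eqref{eq:rand}, \eqref{eq:hkk}, and \eqref{eq:close}, because $\cE(f_0)=4\Var_0(f_0)\le4$.

To transfer it to $R_*$, let $LM_\Lambda$ be \eqref{eq:lm} with $\hat z$ replaced by $[\hat z]_\Lambda$. By orthogonality, $\E\{LM(A^{*})-LM_\Lambda(A^{*})\}^{2}$ is $n^{-2}$ times a sum over pairs. A pair with $T\rho_{ij}^{2}\le1$ contributes at most $C/\Lambda$, by the likelihood-ratio bound of Step~3 and the bounded tenth moment of $\hat z_{ij}$ under $P_0$. The other $O(T)$ pairs contribute $o(T^{2})$ in total, by \eqref{eq:Qij}. The limit superior of this mean square is thus at most $C/\Lambda$, under both $P_0$ and $P_{R_*}$.

Now fix $\Lambda$. A joint moment of order $r$ of $(LM_\Lambda(A^{*}),LM_\Lambda(A^{**}))$ is $n^{-r}$ times a sum over $r$-tuples of pairs. Each term is bounded by $(4\Lambda^{2})^{r}$, and it vanishes if some unit appears exactly once. Tuples on fewer than $r$ units are negligible. At most $(2r-1)!!\,n^{r}$ nonvanishing tuples involve exactly $r$ units.

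On a set $V$ of $r$ units, the total variation distance between $P_{R_*}$ and $P_0$ is at most $C(T\sum_{i\ne j\in V}\rho_{ij}^{2})^{1/2}$. Its average over $V$ is $O(\sqrt{Ts}/n)=o(1)$. The joint moments under the two laws therefore differ by $o(1)$. Their limit points are bounded by $(8\Lambda^{2})^{r}r!$, so they determine the limiting laws. The two laws thus have the same limits along subsequences. Letting $\Lambda\to\infty$ proves \eqref{eq:hoef}.

As in Hoeffding (1952), \eqref{eq:hoef} and $\eta\to0$ imply that $\hat F(x)$ has mean $\Phi(x)+o(1)$ and vanishing variance for each $x$. By monotonicity, $\hat F\to\Phi$ uniformly in probability. With \eqref{eq:hkk} and \eqref{eq:close}, the power is $\Phi(\Delta_n-z_\alpha)+o(1)$. Every sequence of parameters has a subsequence on which $s$ is bounded or diverges, so the convergence is uniform.

\subsection{Part (b)}

Put $s=2\Delta n/T$ and $\rho^{2}=s/\{n(n-1)\}$. Let $E$ be symmetric, with zero diagonal and independent equiprobable entries $\pm\rho$ above the diagonal. Condition on $\|E\|_{op}\le3\rho\sqrt n$, an event whose probability tends to one (F\"uredi and Koml\'os, 1981). For large $T$, $I_n+E\in\mathcal R_c$ and $\Delta_n=\Delta$.

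Let $L$ be the mixture likelihood ratio of the innovations, and let $\tilde E$ be an independent copy of $E$. Gaussian integration gives
\[
\E_0L^{2}=\E\det(I_n-E\tilde E)^{-T/2}
=\E\exp\Big\{\frac T2\Tr(E\tilde E)+\frac T4\Tr(E\tilde EE\tilde E)+O(n^{-1})\Big\},
\]
because $\|E\tilde E\|_{op}$ and $\|E\tilde E\|_F^{2}$ are $O(n^{-1})$. Before conditioning, the first term is $T\rho^{2}$ times a sum of $\binom n2$ independent signs. It converges to $N(0,2\Delta^{2})$ and has bounded exponential moments. The second term is bounded on the conditioning event. Before conditioning, it is $T\rho^{4}/4$ times a sum of $O(n^{4})$ products of signs. Of these, $O(n^{2})$ are constant, and every other product occurs $O(1)$ times. Its second moment is therefore $O(T^{2}\rho^{8}n^{4})=o(1)$. Hence $\E_0L^{2}\to e^{\Delta^{2}}$.

By \eqref{eq:hkk}, $f_0$ converges in law to $Z\sim N(0,1)$ under $P_0$ and to $Z+\Delta$ under the mixture. For every bounded continuous $\chi$, it follows that
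\[
\E_0\{L-\chi(f_0)\}^{2}\to\E\{e^{\Delta Z-\Delta^{2}/2}-\chi(Z)\}^{2}.
\]
Thus $L$ converges in law to $e^{\Delta Z-\Delta^{2}/2}$ under $P_0$, and it is bounded in $L^{2}$. With $c_\alpha=e^{\Delta z_\alpha-\Delta^{2}/2}$, the average power of any level-$\alpha$ test is at most
\[
c_\alpha\alpha+\E_0(L-c_\alpha)_+\to\Phi(\Delta-z_\alpha).
\]
The worst-case power does not exceed the average power, which proves part (b).

\end{document}
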